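# Prescribing the Hessian of a Barrier Function Along Almost Every Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some, but fewer than $n$, constraints are active at a nondegenerate solution, the Hessian of the logarithmic barrier function becomes ill-conditioned, and its large eigenvalues reveal the span of the active constraint gradients. This paper determines how much of that behavior is forced on an arbitrary convex barrier. We consider linear objectives with such solutions, on a bounded region defined by smooth concave constraints. We first construct a single smooth barrier, uniformly close to the logarithmic one, whose Hessian has bounded condition number along the trajectory for every objective outside a set of Hausdorff dimension $n-1$. The large eigenvalues can also be made to indicate any continuously chosen subspace that contains the true one. We then find how far from the trajectory good conditioning can extend. Let $0\le a<1$ and let $\omega$ be nondecreasing with values in $(0,1]$. There is a barrier that, for almost every objective, has error $O(\mu)$ and condition number $O(\mu^{-a})$ within distance $\mu^{2-a}\omega(\mu)$ of the barrier minimizer if and only if $\int_0^1\omega(\mu)\,d\mu/\mu$ converges. If the integral diverges, every barrier fails for almost every objective.

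## 1. Introduction

### 1.1. Background

Ill-conditioning is usually regarded as an unavoidable price of barrier methods. Lootsma [Loot69] and Murray [Mur71] established it for classical barrier functions along the trajectory of minimizers. For the logarithmic barrier, M. H. Wright [Wr92, Wr94] extended the analysis to a region around the solution. She also proved that, on and near the trajectory, the invariant subspaces of the large and small eigenvalues lie within $O(\mu)$ of the range and null spaces defined by the active constraints, where $\mu$ is the barrier parameter. These spaces can therefore be recovered from the Hessian alone.

Later work treats degenerate problems [WO02], the effect of rounding errors [Wr98], and related condensed matrices [PSMSA24]; see [FGW02] for a survey. The growth of condition numbers in interior methods for convex problems is studied in [Ren96] and [Pe02]. Modified barrier methods [Pol92] avoid the ill-conditioning, but they do so with multiplier estimates that depend on the objective. Bolte and Pauwels [BP22] show that general Legendre functions can behave badly in another respect, since their trajectories need not converge.

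We ask whether the conclusions of [Wr92] can be extended to every convex barrier that is chosen before the objective is known. Along the trajectory they cannot, even if a null set of objectives is discarded. Ill-conditioning becomes unavoidable at a distance of roughly $\mu^2$ from the trajectory, and an integral test locates the transition. We know of no earlier barrier that is well conditioned for almost all objectives on a curved region, and of no earlier threshold of this kind. Our barriers mark the limits of the theory and are not proposed for computation.

Two ideas are borrowed. Splitting a quadratic form into rank-one terms, and treating each by a rapid oscillation, is the method of Nash [Nash54]. Prescribing a derivative outside a small set is the theme of Alberti's theorem [Alb91]. Here the oscillations must preserve convexity, and the small set must be avoided by entire trajectories. The form of the integral test is modeled on Khintchine's theorem in Diophantine approximation [Kh24].

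### 1.2. Notation and assumptions

For $n\ge2$ and $v\in\mathbb R^n$, we study the problem

$$\text{maximize}\ \ v^Tx\quad\text{subject to}\quad c_j(x)\ge0,\ \ j=1,\dots,m. \tag{1.1}$$

The functions $c_j$ are concave and $C^\infty$. We assume that $\mathcal D=\{x:c(x)>0\}$ is nonempty and bounded, and that $b_0=-\sum_j\ln c_j$ has a positive definite Hessian on $\mathcal D$.

**Definition 1.1.** *(Barrier.) A barrier is a function $b\in C^2(\mathcal D)$ that has a positive definite Hessian and tends to $+\infty$ at the boundary of $\mathcal D$.*

Given a barrier $b$, let $x_\mu=x_\mu(v)$ minimize $-v^Tx+\mu b(x)$. The Hessian of this function at $x_\mu$ is

$$H_B=\mu\nabla^2b(x_\mu).$$

We write $H_0$ for $H_B$ when $b=b_0$.

At a solution $x^*=x^*(v)$ of (1.1), let $\hat m$ be the number of active constraints and $\hat A$ their Jacobian. The columns of $Y$ and $Z$ are orthonormal bases for $\operatorname{range}(\hat A^T)$ and $\operatorname{null}(\hat A)$, and $\Pi=YY^T$. Let $\mathcal U$ be the set of $v$ for which:

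(i) $0<\hat m<n$, and $\hat A$ has full row rank;

(ii) $v+\hat A^T\hat\lambda=0$, where the active multipliers $\hat\lambda$ are positive;

(iii) $Z^TWZ$ is positive definite, where $W=-\sum_{j\ \rm active}\lambda_j\nabla^2c_j(x^*)$.

These are the hypotheses of Theorem 3.1 of [Wr92]. We assume that $\mathcal U$ is not empty.

Under (i)–(iii), the equations $v+\sum_j\lambda_j\nabla c_j(x)=0$ and $\lambda_jc_j(x)=\mu$ have a nonsingular Jacobian with respect to $(x,\lambda)$ at $\mu=0$. The implicit function theorem gives the following standard facts (see [FM68]).

(a) $\mathcal U$ is an open cone on which the active set is locally constant and $x^*$ is unique and smooth. The Jacobian of $x^*$ is
$$P(v)=Z(Z^TWZ)^{-1}Z^T.$$
The functions $x^*$ and $P$ are homogeneous of degrees $0$ and $-1$, and $P(v)v=0$.

(b) For $b=b_0$ and $v\in\mathcal U$, the point $x_\mu(v)$ and the numbers $\mu/c_j(x_\mu)$ are smooth in $(v,\mu)$ up to and including $\mu=0$.

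All norms are two-norms, and $M\succeq N$ means that $M-N$ is positive semidefinite. The letters $C$ and $\kappa$ denote positive constants whose values may change. The symbols $O$ and $\Theta$ have their usual meanings. Their constants, and the meaning of "sufficiently small $\mu$", may depend on $v$ unless uniformity is stated.

### 1.3. Outline of the paper

Section 2 collects facts about conjugate functions and describes the basic perturbation. Section 3 shows how to prescribe the Hessian along almost every trajectory (Theorems 3.1 and 3.2). It also shows that the subspace information that survives has accuracy $\sqrt\mu$ rather than $\mu$ (Theorem 3.3). Section 4 proves the integral test (Theorem 4.1), together with lower bounds that assume no rate of convergence (Theorem 4.2). Section 5 gives an example and explains why the objective must be restricted.

## 2. Results on Conjugates and Their Perturbations

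We work with the conjugate $F(y)=\sup_{x\in\mathcal D}\,(y^Tx-b(x))$, because trajectories become rays in the variable $y$. The conjugate of $b_0$ is denoted by $F_0$.

**Lemma 2.1.** *The conjugate $F$ of a barrier is $C^2$ on $\mathbb R^n$, and*

$$x_\mu(v)=\nabla F(v/\mu),\qquad H_B^{-1}=\frac1\mu\nabla^2F(v/\mu)=\frac{\partial x_\mu}{\partial v}. \tag{2.1}$$

*As $\mu\to0$, $x_\mu\to x^*$ uniformly on compact subsets of $\mathcal U$. Conversely, suppose that $F\in C^\infty(\mathbb R^n)$ has a positive definite Hessian and $|F-F_0|\le\epsilon$. Then $F$ is the conjugate of a $C^\infty$ barrier $b$ with $|b-b_0|\le\epsilon$.*

*Proof.* For each $y$, the supremum defining $F$ is attained at the unique point where $\nabla b(x)=y$. Hence $\nabla b$ is a diffeomorphism onto $\mathbb R^n$ with inverse $\nabla F$, which gives (2.1). If $v_i\to v\in\mathcal U$ and $\mu_i\to0$, every limit point of $x_{\mu_i}(v_i)$ solves (1.1), because $b$ is bounded below. This gives the uniform convergence.

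For the converse, let $b$ be the conjugate of $F$. Conjugation preserves uniform distance, so $b$ is finite exactly on $\mathcal D$, where $|b-b_0|\le\epsilon$. Since $b$ is finite at each point $\nabla F(y)$, these points lie in $\mathcal D$. For $x\in\mathcal D$, the function $F_0(y)-x^Ty$ tends to infinity with $\|y\|$. So does $F(y)-x^Ty$, which therefore has a stationary point. Thus $\nabla F$ is a smooth diffeomorphism onto $\mathcal D$, with inverse $\nabla b$. □

The next lemma puts the known structure of the logarithmic barrier into the form that we need.

**Lemma 2.2.** *Let $y=tu$, where $t\ge1$ and $u$ ranges over a compact set of unit vectors in $\mathcal U$. Then, uniformly,*

$$\nabla F_0(y)=x^*(y)+O(t^{-1}),\qquad \nabla^2F_0(y)=P(y)+O(t^{-2}),\qquad \nabla^2F_0(y)\succeq\kappa t^{-2}I. \tag{2.2}$$

*Furthermore, there is a constant $\Lambda$ such that*

$$\nabla^2F_0(y)-(1-\theta)P(y)\succeq\tfrac12\kappa t^{-2}I\quad\text{whenever }\theta\ge\Lambda/t. \tag{2.3}$$

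*Proof.* Take $v=u$ and $\mu=1/t$. Fact (b) and (2.1) give $x_\mu=x^*+O(\mu)$ and $H_0^{-1}=P(u)+O(\mu)$. Since $\mu/c_j(x_\mu)$ is bounded, $\|H_0\|=O(1/\mu)$. These three statements are (2.2).

The left side of (2.3), multiplied by $t^2$, is $t\theta P(u)+E$. Here $\|E\|\le C$, and $z^TEz\ge\kappa\|z\|^2$ on the null space of $P(u)$. The nonzero eigenvalues of $P(u)$ are at least some $\gamma>0$. Split $z$ into components $z_0$ and $z_1$ in the null space and range of $P(u)$. The quadratic form is then at least

$$\kappa\|z_0\|^2-2C\|z_0\|\|z_1\|+(\Lambda\gamma-C)\|z_1\|^2,$$

which is at least $\frac12\kappa\|z\|^2$ for large $\Lambda$. □

For $0<\zeta<\frac12$, choose a smooth function $\psi_\zeta$ of period one such that

$$|\psi_\zeta|\le1,\qquad|\psi_\zeta'|\le1,\qquad\psi_\zeta''\ge-1,\qquad \psi_\zeta''(s)=-1\ \text{ if }\operatorname{dist}(s,\mathbb Z)\ge\zeta.$$

To obtain it, add to the constant $-1$ a nonnegative bump of unit mass at each integer. Then integrate twice, choosing the constants so that $\psi_\zeta'$ has mean zero and $\psi_\zeta(0)=0$.

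**Definition 2.1.** *(Corrugation.) Let $\alpha\ge0$ be smooth with compact support, let $\phi$ be smooth near that support, and let $N>0$. The corrugation with data $(\alpha,\phi,N,\zeta)$ is*

$$w=N^{-2}\alpha\,\psi_\zeta(N\phi).$$

*Its wall is the set $\{y\in\operatorname{supp}\alpha:\operatorname{dist}(N\phi(y),\mathbb Z)<\zeta\}$.*

**Lemma 2.3.** *A corrugation satisfies $|w|\le N^{-2}\alpha$ and $\|\nabla w\|\le N^{-1}\alpha\|\nabla\phi\|+N^{-2}\|\nabla\alpha\|$. Moreover,*

$$\nabla^2w\succeq-\alpha\nabla\phi\nabla\phi^T+R,$$

*with equality off the wall, where*

$$\|R\|\le N^{-1}\big(2\|\nabla\alpha\|\|\nabla\phi\|+\alpha\|\nabla^2\phi\|\big)+N^{-2}\|\nabla^2\alpha\|.$$

*Proof.* Differentiate twice, and let $R$ contain all terms other than $\alpha\psi_\zeta''(N\phi)\nabla\phi\nabla\phi^T$. □

None of these bounds depends on $\zeta$. A corrugation thus removes curvature from most of the space and stores it, with the sign that preserves convexity, in a wall as thin as we please.

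## 3. The Hessian Along the Trajectory

### 3.1. Prescribing the Hessian

If $\phi$ is homogeneous of degree zero, its level sets are unions of rays, and a typical ray never meets the wall. This observation leads to the following theorem, which makes no use of (i)–(iii).

**Theorem 3.1.** *(Prescribed Hessians.) Let $G$ be a continuous, symmetric positive definite matrix function on $\mathbb R^n$ such that*

$$G(y)\preceq\nabla^2F_0(y)\quad\text{and}\quad G(y)y=\nabla^2F_0(y)y. \tag{3.1}$$

*Let $\varepsilon:\mathbb R^n\to(0,1]$ be continuous. Then there are a $C^\infty$ barrier, with conjugate $F$, and a cone $\mathcal E$ of Hausdorff dimension at most $n-1$ such that:*

1. *$|F-F_0|+\|\nabla F-\nabla F_0\|\le\varepsilon$ everywhere;*
2. *if $v\notin\mathcal E$, then $\|\nabla^2F-G\|\le\varepsilon$ at $v/\mu$ for all sufficiently small $\mu$.*

*Proof.* We may assume that $\varepsilon<\lambda_{\min}(G)$. Put $D=\nabla^2F_0-G$. For any $y_0\ne0$, (3.1) allows us to write $D(y_0)=\sum_lz_lz_l^T$, with nonzero vectors $z_l$ orthogonal to $y_0$. The functions

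$$\phi_l(y)=\|y_0\|^2\,\frac{z_l^Ty}{y_0^Ty}$$

satisfy $\nabla\phi_l(y_0)=z_l$, and their level sets lie in hyperplanes through the origin. On a small ball about $y_0$, we have $y_0^Ty>0$ and $\|D-\sum_l\nabla\phi_l\nabla\phi_l^T\|\le\varepsilon/2$.

Cover $\{\|y\|\ge1\}$ by a locally finite family of such balls. Choose smooth nonnegative functions, compactly supported in the balls, whose sum $\chi$ is at most one and equals one for $\|y\|\ge1$. Pair each of them with each $\phi_l$ of its ball, and enumerate the pairs as $(\alpha_j,\phi_j)$, $j\ge1$. Then

$$\Big\|\chi D-\sum_j\alpha_j\nabla\phi_j\nabla\phi_j^T\Big\|\le\varepsilon/2 .$$

Let $w_j$ be the corrugation with data $(\alpha_j,\phi_j,N_j,\zeta_j)$. By Lemma 2.3, we can fix $N_j$ so that $|w_j|+\|\nabla w_j\|+\|R_j\|\le2^{-j-1}\varepsilon$ for every choice of $\zeta_j$. The locally finite sum $F=F_0+\sum_jw_j$ has the first property, and

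$$\nabla^2F\succeq\nabla^2F_0-\chi D-\varepsilon I\succeq G-\varepsilon I\succ0 .$$

By Lemma 2.1, $F$ is the conjugate of a smooth barrier. If $\|y\|\ge1$ and $y$ lies in no wall, then $\|\nabla^2F-G\|\le\varepsilon$ at $y$.

It remains to choose $\zeta_j$. Let $V_j$ be the radial projection of the $j$th wall onto the unit sphere. For fixed $j$, it lies within $O(\zeta_j)$ of finitely many fixed great spheres. It can therefore be covered by $C_j\zeta_j^{-(n-2)}$ balls of radius $\zeta_j$. Choose $\zeta_j$ so that $C_j\zeta_j^{1/j}\le2^{-j}$.

For each $s>n-2$, the $s$th powers of the radii of all these balls have a finite sum. The set of unit vectors that belong to infinitely many $V_j$ consequently has dimension at most $n-2$. Let $\mathcal E$ be the cone over this set, together with the origin. Any other ray meets only finitely many walls, and each wall is bounded. □

The conditions (3.1) arise naturally. Suppose that $F_i$ are conjugates of barriers, that $\nabla F_i\to\nabla F_0$ locally uniformly, and that $\nabla^2F_i\to G$ locally uniformly along almost every ray, where $G$ is continuous. Fatou's lemma, applied with a nonnegative test function, gives $G\preceq\nabla^2F_0$. Integration along rays gives $Gy=\nabla^2F_0\,y$.

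### 3.2. Eigenvalues and invariant subspaces

We now use Theorem 3.1 to choose the invariant subspace of the large eigenvalues.

**Theorem 3.2.** *(Prescribed subspaces.) For $v\in\mathcal U$, let $\mathcal L(v)$ be a subspace containing $\operatorname{range}(\hat A^T)$. Assume that its orthogonal projector $\Pi_{\mathcal L}$ is continuous and homogeneous of degree zero. For any $\epsilon>0$, there is a $C^\infty$ barrier with $|b-b_0|\le\epsilon$, whose minimizers differ by $O(\mu^4)$ from those for $b_0$, such that for all $v\in\mathcal U$ outside a set of Hausdorff dimension at most $n-1$:*

1. *$H_B$ has $\dim\mathcal L(v)$ eigenvalues that are $\Theta(1/\mu)$, and the others are $\Theta(1)$;*
2. *the invariant subspace of the large eigenvalues is within $O(\mu)$ of $\mathcal L(v)$.*

*In particular, the choice $\mathcal L(v)=\mathbb R^n$ gives $\operatorname{cond}(H_B)=O(1)$.*

*Proof.* By scaling, it suffices to consider $\|v\|=1$, so that $y=v/\mu$ determines both $v$ and $\mu$. From $H_0^{-1}=P(v)+O(\mu)$ and $\|H_0\|=O(1/\mu)$, we obtain

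$$H_0\succeq\kappa(I+\Pi/\mu)\quad\text{and}\quad H_0(I-\Pi)=O(1). \tag{3.2}$$

Define

$$\tau=\frac1\mu H_0^{-1}v,\qquad Q=I-\frac{v\tau^T}{v^T\tau}.$$

Then $\tau=O(1)$ because $Pv=0$. Also $v^T\tau\ge\kappa$ and $Q^T\tau=0$.

Let $M(y)$ be continuous and positive semidefinite on $\mathcal U$, with $\|M\|=O(1/\mu)$. Put

$$\rho(y)=\min\{1,\max\{0,\operatorname{dist}(y,\mathbb R^n\setminus\mathcal U)-1\}\}.$$

Set $G=\mu(H_0+\rho\,QMQ^T)^{-1}$ on $\mathcal U$, and $G=\nabla^2F_0$ elsewhere. This function is continuous. It satisfies (3.1), since the added matrix is positive semidefinite and annihilates $\tau$.

Apply Theorem 3.1 with $\varepsilon(y)=\min(\epsilon,1)(1+\|y\|)^{-4}$. For small $\mu$, we have $\rho=1$ and $\|G^{-1}\|=O(\mu^{-2})$. Hence, for $v\in\mathcal U\setminus\mathcal E$,

$$H_B=H_0+QMQ^T+O(\mu). \tag{3.3}$$

Now take $M=\Pi_{\mathcal L}/\mu$. Since $\Pi v=v$, (3.2) and (3.3) give

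$$z^TH_Bz\ge\kappa\|z\|^2+\frac\kappa\mu(v^Tz)^2+\frac1\mu\Big\|\Pi_{\mathcal L}z-\frac{v^Tz}{v^T\tau}\Pi_{\mathcal L}\tau\Big\|^2 .$$

It follows that $H_B\succeq\kappa(I+\Pi_{\mathcal L}/\mu)$, with a smaller $\kappa$. If $z\perp\mathcal L$, then $Q^Tz=z$ and $Mz=0$, so that $H_B(I-\Pi_{\mathcal L})=O(1)$. Together with $\|H_B\|=O(1/\mu)$, these bounds give the first result by the minimax principle.

Finally, let $H_B\tilde Y=\tilde Y\Gamma$, where $\tilde Y$ has orthonormal columns and the diagonal matrix $\Gamma$ contains the large eigenvalues. Then

$$(I-\Pi_{\mathcal L})\tilde Y=(I-\Pi_{\mathcal L})H_B\tilde Y\Gamma^{-1}=O(\mu),$$

which is the second result. □

A Hessian can thus display exactly the two-cluster pattern of [Wr92] while overstating the number of active constraints. One inclusion does survive: on average, the subspace of the small eigenvalues is nearly contained in $\operatorname{null}(\hat A)$. The next theorem gives the exact order of accuracy.

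**Theorem 3.3.** *(The surviving information.)*

1. *Let $b$ be a barrier for which $\|x_\mu-x^*\|=O(\mu)$ uniformly on compact subsets of $\mathcal U$. Let $\tilde\Pi$ be the spectral projector of $H_B$ for the eigenvalues not exceeding $\beta$. For each compact $\mathcal K\subset\mathcal U$ and all small $\mu$,*
$$\int_{\mathcal K}\|\Pi\tilde\Pi\|^2\,dv\le C\beta\mu,$$
*where $C$ is independent of $\beta$ and $\mu$.*
2. *If $\hat m\ge2$ at $v_0\in\mathcal U$, there is such a barrier with the following property for almost all $v$ near $v_0$. Exactly $\hat m$ eigenvalues of $H_B$ are $\Theta(1/\mu)$, the others are $\Theta(1)$, and the projector $\tilde\Pi$ for the latter satisfies $\|\Pi\tilde\Pi\|=\Theta(\sqrt\mu)$.*

*Proof.* Since $\tilde\Pi\preceq\beta H_B^{-1}$ and $\Pi P=0$,

$$\|\Pi\tilde\Pi\|^2\le\beta\operatorname{trace}(\Pi H_B^{-1})=\beta\operatorname{trace}\Big(\Pi\,\frac{\partial(x_\mu-x^*)}{\partial v}\Big).$$

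Multiply by a smooth nonnegative function, compactly supported in $\mathcal U$ and equal to one on $\mathcal K$, and integrate by parts. Because $\Pi$ is smooth, the first result follows.

For the second, choose continuous unit vectors $z\in\operatorname{null}(\hat A)$ and $z'\in\operatorname{range}(\hat A^T)$, with $z'\perp v$, for unit $v$ near $v_0/\|v_0\|$. Use the construction leading to (3.3) with $M=qq^T$, where $q=z+\mu^{-1/2}z'$. We multiply $M$ by a continuous cutoff in $v$ that equals one near $v_0/\|v_0\|$.

Then $Qq=z+\mu^{-1/2}z''$, where $z''$ is $z'$ plus a bounded multiple of $v$. In particular, $z''\in\operatorname{range}(\hat A^T)$ and $\|z''\|=\Theta(1)$. By (3.2),

$$H_B\succeq\kappa(I+\Pi/\mu),\quad \|H_B\|=O(1/\mu),\quad Z^TH_BZ=O(1),\quad \|Y^TH_BZ\|=\Theta(\mu^{-1/2}).$$

The first three relations give the orders of the eigenvalues. If $\tilde Z$ is an orthonormal basis for the subspace of the small ones, then

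$$(Y^TH_BY)\,Y^T\tilde Z+(Y^TH_BZ)\,Z^T\tilde Z=Y^TH_B\tilde Z=O(1).$$

All eigenvalues of $Y^TH_BY$ are $\Theta(1/\mu)$, so $\|Y^T\tilde Z\|=O(\sqrt\mu)$. The singular values of $Z^T\tilde Z$ therefore tend to one, and the same equation gives $\|Y^T\tilde Z\|=\Theta(\sqrt\mu)$. □

## 4. The Hessian Near the Trajectory

As [Wr92] emphasizes, the iterates of a barrier method seldom lie on the trajectory. We therefore ask how wide a region of good conditioning can be. Throughout this section, $0\le a<1$ and $\omega:(0,\infty)\to(0,1]$ is nondecreasing.

**Definition 4.1.** *(Regular objective.) A vector $v\in\mathcal U$ is $(a,\omega)$-regular for $b$ if there is a constant $C$ such that, for all sufficiently small $\mu$, we have $\|x_\mu-x^*\|\le C\mu$ and*

$$\operatorname{cond}\nabla^2b(x)\le C\mu^{-a}\quad\text{for all }x\in\mathcal D\text{ with }\|x-x_\mu\|<\mu^{2-a}\omega(\mu).$$

**Theorem 4.1.** *(The integral test.)*

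1. *For each $a$ and each $\epsilon>0$, there is a $C^\infty$ barrier with $|b-b_0|\le\epsilon$ such that, whenever $\int_0^1\omega(\mu)\,d\mu/\mu<\infty$, almost every $v\in\mathcal U$ is $(a,\omega)$-regular.*
2. *If $\int_0^1\omega(\mu)\,d\mu/\mu=\infty$, then for every barrier the $(a,\omega)$-regular vectors form a set of measure zero.*

For example, with error $O(\mu)$, a bounded condition number is attainable for almost all objectives on balls of radius $\mu^2/|\ln\mu|^{1.01}$, but not on balls of radius $\mu^2/|\ln\mu|$. The two parts are proved in Sections 4.1 and 4.2.

### 4.1. When the integral converges

The walls of Theorem 3.1 may be very close together. We now need them at angular spacing $\Theta(\mu)$. This requires an exact decomposition of $P$, which we obtain by using linear functions of the solution $x^*$ as phases.

**Lemma 4.1.** *Each $v_0\in\mathcal U$ has a conic neighborhood on which*

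$$P=\sum_l\beta_l\nabla\phi_l\nabla\phi_l^T,\qquad\phi_l(y)=z_l^Tx^*(y),\qquad\nabla\phi_l=Pz_l\ne0 .$$

*The sum is finite, the vectors $z_l$ are constant, and each $\beta_l$ is smooth, positive and homogeneous of degree one.*

*Proof.* Let $Z_0$ be the matrix $Z$ at $v_0$. Near $v_0$, the matrix $Z_0^TPZ_0$ is positive definite, and its order is the rank of $P$. Hence

$$P=PZ_0(Z_0^TPZ_0)^{-1}Z_0^TP.$$

For coordinate vectors $e_i$, the matrices $(e_i+e_j)(e_i+e_j)^T$ with $i\le j$ form a basis for the symmetric matrices, and their sum is positive definite. By a congruence, we obtain a basis $\{q_lq_l^T\}$ whose sum is $(Z_0^TP(v_0)Z_0)^{-1}$. Let $\beta_l$ be the coordinates of $(Z_0^TPZ_0)^{-1}$ in this basis, and put $z_l=Z_0q_l$. □

*Proof of Theorem 4.1, part 1.* We construct the barrier, select the objectives, and then estimate the distance to the walls. We write $t=\|y\|$.

*The barrier.* Cover the unit vectors of $\mathcal U$ by a locally finite family of relatively open sets $U_i$, $i\ge1$. We require each to have compact closure in a neighborhood given by Lemma 4.1, with functions $\beta_{il}$ and $\phi_{il}$. Let $\{\chi_i\}$ be a subordinate smooth partition of unity, extended to be homogeneous of degree zero. Let $\Lambda_i$ be the constant of (2.3) for the closure of $U_i$.

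Choose a smooth $\sigma\ge0$, supported in $[\frac12,2]$, with $\sum_{k\in\mathbb Z}\sigma(2^{-k}t)=1$ for $t>0$. Put

$$\theta_{ik}=2\Lambda_i2^{-(1-a)k},$$

and choose $k_i\ge i+1$ so that $\theta_{ik}\le1$ for $k\ge k_i$. For these $k$, let $w_{ilk}$ be the corrugation with data

$$\alpha_{ilk}=(1-\theta_{ik})\,\chi_i\,\sigma(2^{-k}t)\,\beta_{il},\qquad \phi_{il},\qquad N_{ik}=2^kn_i,\qquad\zeta_k=2^{-k}.$$

The numbers $n_i\ge1$ are chosen below. The sum $F=F_0+\sum w_{ilk}$ is locally finite on $\mathbb R^n$, since $k_i\to\infty$.

Define $G=\nabla^2F_0-\sum\alpha_{ilk}\nabla\phi_{il}\nabla\phi_{il}^T$. On $\mathcal U$, we have

$$G=\nabla^2F_0-(1-\theta)P,\qquad 1-\theta=\sum_i\sum_{k\ge k_i}\chi_i\,\sigma(2^{-k}t)(1-\theta_{ik}).$$

Thus $G$ is a convex combination of $\nabla^2F_0$ and of matrices $\nabla^2F_0-(1-\theta_{ik})P$ with $\theta_{ik}\ge\Lambda_i/t$. By Lemma 2.2 and local finiteness, $G$ is positive definite everywhere, and $G\succeq\kappa_it^{-2}I$ on $\operatorname{supp}\chi_i$ for $t\ge1$. Neither $G$ nor $\kappa_i$ depends on the numbers $n_i$.

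On the support of $\alpha_{ilk}$, derivatives of order $j\le2$ are $O(t^{1-j})$ for $\alpha_{ilk}$ and $O(t^{-j})$ for $\phi_{il}$, uniformly in $k$. Lemma 2.3 gives

$$\sum_{l,k}\big(t|w_{ilk}|+t\|\nabla w_{ilk}\|+t^2\|R_{ilk}\|\big)\le C_i/n_i .$$

Choose $n_i$ so that $C_i/n_i\le2^{-i-1}\min(\epsilon,\kappa_i)$. Then

$$|F-F_0|\le\epsilon,\qquad \|\nabla F-\nabla F_0\|\le\epsilon/t,\qquad \nabla^2F\succeq\tfrac12G.$$

By Lemmas 2.1 and 2.2, $F$ is the conjugate of a smooth barrier $b$ with $|b-b_0|\le\epsilon$ and $\|x_\mu-x^*\|=O(\mu)$.

Suppose that $y$ lies in no wall, that its direction lies in a fixed compact subset of $\mathcal U$, and that $t$ is large. Then

$$\nabla^2F=\theta P+O(t^{-2}),\qquad\theta=\Theta(t^{a-1}),\qquad\nabla^2F\succeq\kappa t^{-2}I.$$

At $x=\nabla F(y)$, it follows that

$$\operatorname{cond}\nabla^2b=O(t^a),\qquad\|\nabla^2b\|=O(t^2),\qquad\|P(y)\nabla^2b\|=O(t^{1-a}). \tag{4.1}$$

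The last estimate comes from $\theta P\nabla^2b=I-O(t^{-2})\nabla^2b=O(1)$.

*The objectives.* The gradient of $\phi_{il}$ is nonzero and tangent to the sphere. The unit vectors in $\operatorname{supp}\chi_i$ with $\operatorname{dist}(N_{ik}\phi_{il},\mathbb Z)\le p$ therefore have measure $O(p)$, uniformly in $k$.

If the integral converges, so does $\sum_k\omega(\nu2^{-k})$ for each positive integer $\nu$. By the Borel–Cantelli lemma, almost every $v\in\mathcal U$ has the following property. For every $\nu$, and all $i,l$ with $v\in\operatorname{supp}\chi_i$,

$$\operatorname{dist}(N_{ik}\phi_{il}(v),\mathbb Z)>2^{-k}+\nu\,\omega(\nu2^{-k})\quad\text{for all large }k. \tag{4.2}$$

*The distance to the walls.* Fix such a $v$. Choose $\eta\le\frac12$ so that the closed ball of radius $\eta\|v\|$ about $v$ meets $\operatorname{supp}\chi_i$ only if $v\in\operatorname{supp}\chi_i$, and in that case lies in the cone over $U_i$. Call $(i,l,k)$ *relevant* if $v\in\operatorname{supp}\chi_i$ and $\frac14\|v\|\le2^k\mu\le3\|v\|$.

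For an integer $\nu\ge3\|v\|$, let $\mathcal C_\mu$ be the set of $y$ such that

$$\|y-v/\mu\|\le\eta\|v\|/\mu,\qquad N_{ik}|\phi_{il}(y)-\phi_{il}(v)|\le\nu\,\omega(\mu)\ \text{ for all relevant }(i,l,k).$$

Only relevant corrugations have supports that meet $\mathcal C_\mu$, and for these $\mu\le\nu2^{-k}$. By (4.2), $\mathcal C_\mu$ meets no wall when $\mu$ is small. Hence (4.1) holds on $\mathcal C_\mu$, with constants independent of $\nu$.

Let $x$ move from $x_\mu$ along a segment in $\mathcal D$ of length less than $\mu^{2-a}\omega(\mu)$, and follow $y=\nabla b(x)$. While $y$ remains in $\mathcal C_\mu$, (4.1) shows that it moves by $O(\mu^{-a})=o(1/\mu)$. Since $d\phi_{il}=z_{il}^TP\,\nabla^2b\,dx$, each relevant $N_{ik}\phi_{il}$ changes by at most

$$O(\mu^{-1})\cdot O(\mu^{a-1})\cdot\mu^{2-a}\omega(\mu)\le C\omega(\mu),$$

where $C$ is independent of $\nu$. Choose $\nu>C$. For small $\mu$, the point $y$ then never reaches the boundary of $\mathcal C_\mu$. The first estimate of (4.1) thus holds on the entire segment. □

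### 4.2. When the integral diverges

Let $b$ now be any barrier. The idea is that two nearby objectives with well-conditioned neighborhoods have almost the same minimizer. A long chain of such objectives would prevent $x_\mu$ from following $x^*$.

Call a segment $v(s)=v_1+se$, $0\le s\le1$, *transversal* if it lies in $\mathcal U$ and $e^TP(v(s))e\ge\gamma>0$ throughout. Since $P\ne0$, each point of $\mathcal U$ has a neighborhood that is a union of parallel transversal segments. On a transversal segment, define

$$X(t,s)=\nabla F(tv(s)),\qquad\Delta(t,s)=v^T(x^*-X),\qquad\Phi(t,s)=F(tv)-t\,v^Tx^*,$$

where $v=v(s)$ and $x^*=x^*(v(s))$. Thus $X$ is the minimizer for $\mu=1/t$, and $\Delta>0$ is its objective gap. With $G=\nabla^2F(tv)$, differentiation gives

$$\partial_t\Phi=-\Delta,\qquad\partial_s\Phi=t\,e^T(X-x^*),\qquad\partial_t\Delta=-v^TGv<0. \tag{4.3}$$

We also have $\partial_tX=Gv$ and $\partial_sX=tGe$. Wherever $\operatorname{cond}G\le K$, we have $\|G\|\le Kv^TGv/\|v\|^2$. Since $\|Gv\|^2\le\|G\|\,v^TGv$, it follows that

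$$\|\partial_tX\|\le C\sqrt K\,|\partial_t\Delta|,\qquad\|\partial_sX\|\le CtK\,|\partial_t\Delta|. \tag{4.4}$$

**Lemma 4.2.** *For each transversal segment there are constants $L$ and $\kappa_0>0$, independent of the barrier, with the following property. Suppose that $T,\delta>0$, $K\ge1$, $0<p\le1$ and $K\delta\le\kappa_0^4p^2$. Let $J\subset[0,1]$ be an interval of length $L\delta$, and let $S\subset J$. Assume that, for all $s\in S$ and $t\in[T,2T]$:*

1. *$\|X(t,s)-x^*(v(s))\|\le\delta$;*
2. *$\operatorname{cond}\nabla^2b\le K$ at all points of $\mathcal D$ whose distance from $X(t,s)$ is less than $pK\delta^2$.*

*Then $J\setminus S$ contains an interval of length $\kappa_0p\delta$.*

*Proof.* Replacing $b$ by $b/T$, we may take $T=1$. Put $L=\max(6,6\|e\|/\gamma)$ and $\ell=\kappa_0p\delta$, where $\kappa_0<1$ will be small. The constants $C$ below depend only on the segment.

Suppose that the conclusion is false. Cut $J$ into consecutive intervals of length $\ell$, discarding the remainder, and choose a point of $S$ in each. This gives $s_0\le\dots\le s_q$ with

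$$s_{i+1}-s_i\le2\ell,\qquad q\le L\delta/\ell,\qquad s_q-s_0\ge L\delta/2.$$

By transversality and the first assumption, $e^T(X(t,s_q)-X(t,s_0))\ge\gamma L\delta/2-2\|e\|\delta$. Hence

$$\|X(t,s_q)-X(t,s_0)\|\ge\delta\quad\text{for }1\le t\le2. \tag{4.5}$$

We first find a short range of $t$ on which all the gaps change little. The function $e^TX(t,s)$ is increasing in $s$. Comparing it with its values at $s_0$ and $s_q$, we obtain $|e^T(X-x^*)|\le C\delta$ for every $s\in[s_0,s_q]$. By (4.3), the integrals of $\Delta(\cdot,s)$ and $\Delta(\cdot,s_0)$ over any subinterval of $[1,2]$ then differ by at most $C\delta^2$.

The decreasing function $\Delta(\cdot,s_0)$ lies between $0$ and $C\delta$. There is consequently a subinterval of $[1,2]$ of length $3\sqrt\delta$ on which it falls by at most $C\delta^{3/2}$. Let $[t_1,t_2]$ be the middle third of this subinterval.

The value $\Delta(t_1,s)$ is at most the mean of $\Delta(\cdot,s)$ over the first third, and $\Delta(t_2,s)$ is at least its mean over the last third. Each mean is within $C\delta^{3/2}$ of the corresponding mean for $s_0$. Therefore

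$$\int_{t_1}^{t_2}|\partial_t\Delta(t,s)|\,dt\le C\delta^{3/2}\quad\text{for all }s\in[s_0,s_q]. \tag{4.6}$$

By (4.4) and (4.6), each point $X(t,s_i)$ moves by at most $C\sqrt K\delta^{3/2}$ as $t$ ranges over $[t_1,t_2]$.

Next, integrate (4.6) over $[s_i,s_{i+1}]$. For some $t'\in[t_1,t_2]$, which may depend on $i$,

$$\int_{s_i}^{s_{i+1}}|\partial_t\Delta(t',s)|\,ds\le C\ell\delta .$$

Consider the curve $s\mapsto X(t',s)$ on $[s_i,s_{i+1}]$. By (4.4), its length up to its first exit from the ball of radius $pK\delta^2$ about $X(t',s_i)$ is at most $CK\ell\delta=C\kappa_0pK\delta^2$. If $C\kappa_0<1$, no exit occurs. Hence

$$\|X(t',s_{i+1})-X(t',s_i)\|\le CK\ell\delta.$$

Move each such pair from its own $t'$ to the common value $t_1$, and add the resulting bounds:

$$\|X(t_1,s_q)-X(t_1,s_0)\|\le Cq\big(K\ell\delta+\sqrt K\delta^{3/2}\big)\le C\delta\Big(K\delta+\frac{\sqrt{K\delta}}{\kappa_0p}\Big)\le2C\kappa_0\delta .$$

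For small $\kappa_0$, this contradicts (4.5). □

*Proof of Theorem 4.1, part 2.* For each positive integer $j$, the vectors that satisfy Definition 4.1 with $C=j$ for all $\mu\le1/j$ form a relatively closed subset of $\mathcal U$. Suppose that one of these sets has positive measure. By Fubini's theorem, it meets some transversal segment in a closed parameter set $S\subset[0,1]$ of measure $|S|>0$.

For large $k$, the two numbered assumptions of Lemma 4.2 hold on $S$ with

$$T=2^k,\qquad\delta_k=j2^{-k},\qquad K_k=j2^{a(k+1)},\qquad p_k=\frac{\omega(2^{-k-1})}{4j^3}.$$

Divergence of the integral means that $\sum p_k=\infty$. Discard the indices for which $K_k\delta_k>\kappa_0^4p_k^2$. They satisfy $p_k=O(2^{-(1-a)k/2})$, so the sum over the remaining indices still diverges.

For each large remaining $k$, at least $|S|/(2L\delta_k)$ disjoint subintervals of $[0,1]$ of length $L\delta_k$ meet $S$. By Lemma 4.2, each contains an interval of length $\ell_k=\kappa_0p_k\delta_k$ lying in a component of $[0,1]\setminus S$. Since it meets $S$, it also contains an endpoint of that component. A component is thus counted at most twice, and at least $|S|/(4L\delta_k)$ components have length $\ell_k$ or more.

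Because $\ell_{k+1}\le\ell_k/2$, the numbers $\ell_k$ that do not exceed the length of a given component add up to at most twice that length. Summing over the components gives

$$2\ \ge\ \sum_k\ell_k\frac{|S|}{4L\delta_k}=\frac{\kappa_0|S|}{4L}\sum_kp_k=\infty,$$

where the sums are over the large remaining indices. This is a contradiction. □

### 4.3. Without a rate of convergence

A barrier cannot escape the quadratic scale by converging at a rate other than $O(\mu)$. The following theorem shows this, and also shows that the dimension $n-1$ in Theorem 3.2 cannot be reduced when $\mathcal L(v)=\mathbb R^n$.

**Theorem 4.2.** *Let $b$ be any barrier.*

1. *For almost every $v\in\mathcal U$ and every $\eta>0$,*
$$\limsup_{\mu\to0}\ \sup\big\{\operatorname{cond}\nabla^2b(x):x\in\mathcal D,\ \|x-x_\mu\|<\eta\|x_\mu-x^*\|^2\big\}=\infty .$$
2. *The set of $v\in\mathcal U$ for which $\operatorname{cond}(H_B)$ is unbounded as $\mu\to0$ has Hausdorff dimension at least $n-1$.*

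*Proof.* Suppose that the first statement fails. As above, there are constants $\eta$ and $K$, a transversal segment, and a closed set $S$ of positive measure on which the supremum is at most $K$ for all $t=1/\mu$ beyond a fixed value. Integrating the first inequality of (4.4) from $t$ to infinity gives a constant $C_1$ such that

$$C_1^{-1}\Delta\le\|X-x^*\|\le C_1\Delta\quad\text{for }s\in S\text{ and large }t. \tag{4.7}$$

Let $s_0\in S\cap(0,1)$ be a density point of $S$. Along its trajectory, $\partial_t\,b(X)=t|\partial_t\Delta|$ and $b(X)\to\infty$. If $\Delta(8t,s_0)\le\Delta(t,s_0)/16$ held for all large $t$, this derivative would be integrable. There are therefore arbitrarily large $T$ for which

$$\Delta(T/2,s_0)\le16d,\quad\text{where }d=\Delta(4T,s_0).$$

Put $\delta=17C_1d$, and let $J$ be the interval of length $L\delta$ centered at $s_0$. Recall that $X\to x^*$ uniformly on the segment. By (4.3), for $s\in J$ the integrals of $\Delta(\cdot,s)$ and $\Delta(\cdot,s_0)$ over subintervals of $[T/2,4T]$ differ by $o(Td)$. Taking means over $[T/2,T]$ and $[2T,4T]$, we find for large $T$ that

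$$d/2\le\Delta(t,s)\le17d\quad\text{on }[T,2T]\times J.$$

By (4.7), Lemma 4.2 applies to $S\cap J$, with $K$ and $p$ fixed and $\delta\to0$. The set $S$ thus misses a fixed fraction of arbitrarily short intervals centered at $s_0$. This is impossible at a density point.

For the second statement, suppose that $\operatorname{cond}G\le K$ for all $t\ge T_0$ and all $s$ in a nontrivial interval $[s_0,s_1]$ of a transversal segment. The second inequality of (4.4) gives

$$\frac1T\int_T^{2T}\|X(t,s_1)-X(t,s_0)\|\,dt\le CK\int_{s_0}^{s_1}\Delta(T,s)\,ds .$$

As $T\to\infty$, the right side tends to zero, whereas the left side tends to $\|x^*(v(s_1))-x^*(v(s_0))\|>0$. No such interval can exist.

By Baire's theorem, every transversal segment therefore contains a vector for which $\operatorname{cond}(H_B)$ is unbounded. Applying this to a family of parallel segments, we see that the set of such vectors projects onto a set containing an $(n-1)$-dimensional ball. □

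## 5. An Example; Nonlinear Objectives

### 5.1. The unit ball

Take the single constraint $1-x^Tx\ge0$, for which $\mathcal U=\mathbb R^n\setminus\{0\}$ and $\hat m=1$. With $r=(1+\|y\|^2)^{1/2}$, direct calculation gives

$$\nabla F_0(y)=\frac{y}{1+r}.$$

The matrix $\nabla^2F_0$ has eigenvalue $1/(r(1+r))$ along $y$, and eigenvalue $1/(1+r)$ on the orthogonal complement. Hence

$$\operatorname{cond}(H_0)=\big(1+\|v\|^2/\mu^2\big)^{1/2}.$$

The matrix $G=I/(r(1+r))$ satisfies (3.1). Theorem 3.1, with $\varepsilon(y)=\epsilon(1+\|y\|)^{-4}$ and $0<\epsilon\le1$, gives a smooth barrier within $\epsilon$ of $-\ln(1-x^Tx)$ for which

$$\operatorname{cond}(H_B)=1+O(\mu^2)$$

for all objectives outside a cone of dimension $n-1$. When $n=2$, the exceptional directions form a set of Hausdorff dimension zero.

Informally, each corrugation sends all directions between two adjacent parts of its wall to nearly the same point. A typical objective then sees the disk as a succession of finer polygons, with its solution near a vertex of each. At a nondegenerate vertex $\hat m=n$, which is one of the two cases excluded from Theorem 3.1 of [Wr92].

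### 5.2. The role of the objective

Our constructions use the fact that the trajectories of linear objectives are rays in the conjugate variable. Some restriction on the objective is necessary.

**Lemma 5.1.** *Let $f$ be smooth, with $\nabla^2f\succeq\kappa I$, and consider minimizing $f(x)-v^Tx$ subject to $c(x)\ge0$. Let $\mathcal V$ be an open set of $v$ on which (i)–(iii) hold, with $v-\nabla f(x^*)$ in place of $v$ and $\nabla^2f(x^*)$ added to $W$. Then, for every barrier and almost every $v\in\mathcal V$, the condition number of $H_B=\nabla^2f+\mu\nabla^2b$ is unbounded along the trajectory as $\mu\to0$.*

*Proof.* The matrices $H_B^{-1}=\partial x_\mu/\partial v$ are now uniformly bounded, and $x_\mu\to x^*$ locally uniformly. Hence $H_B^{-1}$ converges to $P$ in the weak-$*$ topology of $L^\infty$.

Suppose that $\operatorname{cond}(H_B)\le K$ for all $\mu\le\mu_0$ on a compact set $\mathcal K\subset\mathcal V$ of positive measure. On this set, $\operatorname{trace}H_B^{-1}\le nK\operatorname{trace}(\Pi H_B^{-1})$. Integrating and letting $\mu\to0$ gives

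$$0<\int_{\mathcal K}\operatorname{trace}P\,dv\le nK\int_{\mathcal K}\operatorname{trace}(\Pi P)\,dv=0,$$

a contradiction. □

Curvature that comes from the constraints can be hidden in thin walls, but the curvature of a strongly convex objective cannot.
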